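# SHAPE PRESERVATION AND THE DEGREE OF POLYNOMIAL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Polynomial density estimators of degree $m$ on the unit interval are considered whose expectation inherits from the density the convexity of prescribed orders $1\le k_1<\dots<k_r\le m$. On balls of the Ditzian–Totik $L^2$ Lipschitz class of order $2\alpha$, $0<\alpha<1$, their minimax mean square error for $n$ observations has the exact order $n^{-4\alpha/(4\alpha+1)}+M^{-2\alpha}$. Here $M=\max_i k_{i+1}^2/(k_i+1)$, with $k_0=0$ and $k_{r+1}=m+1$. Thus about $\log\log m$ suitably placed orders cost as much as all orders together. The same number $M$ governs the second moments of positive polynomial operators which reproduce linear functions and preserve these orders.

**1. Introduction.** Let $I=[0,1]$ and $\varphi(x)=\sqrt{x(1-x)}$. We write $(f,g)$ for the scalar product of $L^2=L^2(I)$, $\|\cdot\|_q$ for the norm of $L^q(I)$, $\Pi_m$ for the polynomials of degree at most $m$, and $[y]$ for the integer part of $y$. The Legendre polynomials $P_j$ on $I$ are normalized by $P_j(1)=1$, so that
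$$(P_j,P_j)=\frac1{2j+1},\qquad \|P_j\|_\infty=1,\qquad \|P_j'\|_\infty=j(j+1).$$

A function is *$k$-convex* if its divided differences of order $k$ on $(0,1)$ are nonnegative. For smooth $f$ this means $f^{(k)}\ge0$. An operator *preserves the order $k$* if it takes $k$-convex functions into $k$-convex functions.

With $N_{i,\nu}(x)=\binom\nu i x^i(1-x)^{\nu-i}$, the Bernstein–Durrmeyer kernel and operator are
$$R_\nu(x,y)=(\nu+1)\sum_{i=0}^\nu N_{i,\nu}(x)N_{i,\nu}(y),\qquad R_\nu f(x)=(R_\nu(x,\cdot),f).\tag{1.1}$$
It is known ([8]; see also [7], (2.9)) that
$$R_\nu P_j=\lambda_{j,\nu}P_j,\qquad \lambda_{j,\nu}=\prod_{i=1}^j\Big(1-\frac{2i}{\nu+1+i}\Big).\tag{1.2}$$
For $i\le\nu+1$ the fraction lies between $i/(\nu+1)$ and $2i/(\nu+1)$, and $\lambda_{j,\nu}=0$ for $j>\nu$. Hence
$$\max(0,1-t)\le\lambda_{j,\nu}\le e^{-t/2},\qquad\text{where } t=\frac{j(j+1)}{\nu+1}.\tag{1.3}$$

Ciesielski [7] estimated a density by averaging $R_m(X_i,\cdot)$ over a sample of size $n$. With $m=[n^{1/(2\alpha+1)}]$ he characterized the Lipschitz class of order $2\alpha$ by the mean square error $O(n^{-2\alpha/(2\alpha+1)})$. On this class $R_m$ approximates with error $m^{-\alpha}$, whereas $\Pi_m$ permits $m^{-2\alpha}$. On the other hand, $R_m$ preserves every order. We determine how much of the loss can be recovered when a given set of orders has to be kept.

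Let $m\ge1$ and let $S=\{k_1<\dots<k_r\}\subset\{1,\dots,m\}$, possibly empty. Put $k_0=0$, $k_{r+1}=m+1$, and
$$M=M(m,S)=\max_{0\le i\le r}\frac{k_{i+1}^2}{k_i+1}.\tag{1.4}$$
This number has the following properties.

1° $m+1\le M\le(m+1)^2$.

2° If $S=\{1,\dots,k\}$, then $M=(m+1)^2/(k+1)$.

3° If $S=\{k\}$, then $M=\max\{k^2,(m+1)^2/(k+1)\}$.

4° The least value of $M$ over the sets with at most $r$ elements lies between $B/2$ and $B$, where $B=(m+1)^{1+1/(2^{r+1}-1)}$.

Only 4° needs an argument. From $k_1^2\le M$ and $k_{i+1}^2\le2Mk_i$ for $i\ge1$ we get $k_i\le(2M)^{1-2^{-i}}$, which gives the lower bound. For the upper bound let $y_i=B^{1-2^{-i}}$. Then $y_{i+1}^2=By_i$ and $y_{r+1}=m+1$, so $S=\{[y_1],\dots,[y_r]\}$ has $M\le B$.

In particular, $\lceil\log_2\log_2(m+1)\rceil$ orders suffice to make $M\le2(m+1)$. Conversely, $M=O(m)$ requires that many orders, up to an additive constant.

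Two extreme cases are classical for positive operators into $\Pi_m$ which reproduce linear functions. Korovkin [13] showed that the second moment cannot be uniformly $o(m^{-2})$. Berens and DeVore [2] showed that it is at least $\varphi^2/m$ if all orders are preserved. For a fixed number of initial orders the rate $m^{-2}$ is attainable, with constants depending on that number; see Kopotun, Leviatan, Prymak and Shevchuk [12] and the earlier constructions in [6] and [11]. As far as we know, arbitrary sets of orders have not been treated before. Our principal step is the lower bound of Theorem 3.2, which is uniform in $S$ and assumes neither linearity nor positivity of the method.

**2. Shape preserving polynomial operators.** For a density $g\in\Pi_d$ on $I$ define
$$Q_gf=\sum_{j=0}^d(2j+1)(g,P_j)(f,P_j)P_j,\qquad \sigma(g)=\int_I(1-x)g(x)\,dx.\tag{2.1}$$
Evaluating (1.2) at $1$ shows that $Q_g=R_\nu$ for $g(x)=(\nu+1)x^\nu$. The idea of generating an operator by a polynomial with several nonnegative derivatives comes from [11] and [12]. We need it with explicit constants.

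PROPOSITION 2.2. *The operator $Q_g$ is a symmetric contraction of $L^2$, fixes $1$, and takes densities into densities. Moreover,*
$$0\le1-(g,P_j)\le j(j+1)\sigma(g).$$
*If $g^{(k)}\ge0$ on $I$, then $Q_g$ preserves the order $k$.*

Proof. Since $|(g,P_j)|\le1=(g,P_0)$, the operator is a symmetric contraction which fixes $1$ and preserves integrals. The displayed inequality follows from $0\le1-P_j(x)\le j(j+1)(1-x)$.

Fix $k\ge0$. The polynomials $P_j^{(k)}$, $j\ge k$, are the ultraspherical polynomials for the weight $\varphi^{2k}$, and
$$(-1)^k\big(\varphi^{2k}P_j^{(k)}\big)^{(k)}=k!\,P_j^{(k)}(1)\,P_j.\tag{2.3}$$
Indeed, the left side belongs to $\Pi_j$ and is orthogonal to $\Pi_{j-1}$, and the two sides agree at $1$. By Gegenbauer's product formula (see [1]), for $x,y\in I$ there is a probability measure $\mu_{x,y}$ on $I$, depending on $k$ but not on $j$, such that
$$P_j^{(k)}(x)P_j^{(k)}(y)=P_j^{(k)}(1)\int_IP_j^{(k)}\,d\mu_{x,y}.$$
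For smooth $f$ we express $(f,P_j)$ by (2.3) and integrate by parts $k$ times. This gives
$$(Q_gf)^{(k)}(x)=\frac1{k!}\int_If^{(k)}(y)\,\varphi^{2k}(y)\Big(\int_Ig^{(k)}\,d\mu_{x,y}\Big)dy,$$
which is nonnegative if $f^{(k)}$ and $g^{(k)}$ are. By dilation about $1/2$ and mollification, any $k$-convex $f\in L^2$ is an $L^2$ limit of smooth $k$-convex functions. So the order $k$ is preserved. The case $k=0$ gives positivity. ∎

Zeros of Jacobi polynomials appear in extremal problems for multiply monotone polynomials in [14]. The next construction is of the same kind.

LEMMA 2.4. *For $0\le k\le d$ there is a density $g=g_{d,k}\in\Pi_d$ such that $g,g',\dots,g^{(k)}\ge0$ on $I$ and*
$$\sigma(g)\le\frac{4(k+2)}{(d+1)^2}.$$

Proof. Let $s=[(d-k)/2]+1$ and $A=s(s+k+1)$. The Jacobi polynomial
$$J(u)={}_2F_1(-s,s+k+1;k+1;u)=1-\frac A{k+1}u+\frac{A(A-k-2)}{2(k+1)(k+2)}u^2-\cdots$$
is orthogonal to $\Pi_{s-1}$ with the weight $u^k$ on $I$. Let $0<\xi_1<\dots<\xi_s<1$ be its zeros and put $W(u)=J(u)^2/(u-\xi_1)^2$. Then $W\in\Pi_{d-k}$ and $\int_Iu^k(u-\xi_1)W(u)\,du=0$.

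Let $g$ be the $k$-fold integral from $0$ of $W(1-x)$, normalized to be a density. It has the required signs, and
$$\sigma(g)=\frac{\int_Iu^{k+1}W(u)\,du}{(k+1)\int_Iu^kW(u)\,du}=\frac{\xi_1}{k+1}.$$
The first coefficients of $J$ give
$$\frac1{\xi_1}\ge\frac{\sum\xi_i^{-2}}{\sum\xi_i^{-1}}=\frac A{k+1}-\frac{A-k-2}{k+2}=\frac{A+(k+1)(k+2)}{(k+1)(k+2)}.$$
Finally, $(d+1)^2\le(2s+k)^2\le4\big(A+(k+1)(k+2)\big)$. ∎

Given $m$ and $S$, choose an index $i$ at which the maximum in (1.4) is attained, and put
$$Q_{m,S}=Q_g\qquad\text{with } g=g_{d,k},\quad d=k_{i+1}-1,\quad k=k_i.$$

PROPOSITION 2.5. *Let $0\le\nu\le M-1$. The operator $Q_{m,S}R_\nu$ maps $L^2$ into $\Pi_m$, takes densities into densities, and preserves all orders in $S$. For every $f\in L^2$,*
$$\|f-R_\nu f\|_2\le\|f-Q_{m,S}R_\nu f\|_2\le17\,\|f-R_\nu f\|_2.\tag{2.6}$$

Proof. By Proposition 2.2, $R_\nu$ preserves every order and $Q_{m,S}$ preserves the orders $0,\dots,k_i$. The other elements of $S$ exceed $d$, so these orders are preserved trivially.

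Lemma 2.4 gives $\sigma(g)\le8/M$. Write $\rho=(g,P_j)$ and $\lambda=\lambda_{j,\nu}$, and take $t$ from (1.3). Then
$$0\le\lambda(1-\rho)\le8te^{-t/2}\le16(1-e^{-t/2})\le16(1-\lambda).$$
Thus $1-\lambda\le1-\rho\lambda\le17(1-\lambda)$, and Parseval's identity gives (2.6). ∎

The corresponding operator for distribution functions is given on $C^1(I)$ by
$$T_gF(x)=F(0)+\int_0^xQ_gF'.$$

PROPOSITION 2.7. *Let the density $g\in\Pi_d$ be nondecreasing. Then $T_g$ extends to a positive operator $C(I)\to\Pi_{d+1}$ which reproduces $\Pi_1$ and satisfies*
$$T_g\big((\cdot-x)^2\big)(x)=2\sigma(g)\varphi^2(x).$$
*It preserves the order $k+1$ whenever $g^{(k)}\ge0$ on $I$.*

Proof. By Proposition 2.2 the polynomial $H_x=Q_g1_{[0,x]}$ is nonincreasing on $I$ with values in $[0,1]$. By symmetry,
$$T_gF(x)=F(0)+(F',H_x)=(1-H_x(0))F(0)+H_x(1)F(1)-(F,H_x').$$
This gives the extension and its positivity. The moments follow from $Q_g1=1$ and $Q_gP_1=(1-2\sigma(g))P_1$. The last assertion follows from Proposition 2.2 for smooth $F$, and then by uniform approximation. ∎

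**3. Limits of shape preserving approximation.** Let
$$\Pi_m(S)=\{p\in\Pi_m:\ p^{(k)}\ge0\text{ on } I\text{ for all } k\in S\}.$$
We first show that a sign condition on one derivative gives a one-sided bound for all lower derivatives.

LEMMA 3.1. *Let $1\le q\le\infty$, and let $f\in L^q(I)\cap C^\infty[0,1)$ have nonnegative derivatives of all positive orders. Let $p$ be a polynomial with $p^{(k)}\ge0$ on $I$. Then, for $1\le j<k$ and $1/2\le x<1$,*
$$p^{(j)}(x)\ge-32\,k^{2/q}\,\frac{(4k^2)^j}{j!}\,\|f-p\|_q.$$

Proof. Let $\Delta=[0,x]$, and let $w$ be a best approximation to $p-f$ from $\Pi_{k-1}$ in $L^q(\Delta)$. Then $\|w\|_{L^q(\Delta)}\le2\|f-p\|_q$.

The error $z=p-f-w$ has at least $k$ distinct zeros in $\Delta$. For $q=\infty$ this follows from the alternation theorem. For $q<\infty$, suppose that there are fewer. Minimality then gives $\int_\Delta|z|^{q-1}(\operatorname{sgn}z)\,v=0$ for all $v\in\Pi_{k-1}$, which fails for a $v$ having the same sign changes as $z$.

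Let $U$ denote Lagrange interpolation at $k$ of these zeros $x_1,\dots,x_k$, so that $w=Up-Uf$. By Newton's formula, $Uf$ is a constant plus a nonnegative combination of the products $(y-x_1)\cdots(y-x_l)$. Since all $x_l\le x$, we get $(Uf)^{(j)}(x)\ge0$. By Rolle's theorem $(p-Up)^{(j)}$ has distinct zeros $z_1,\dots,z_{k-j}$ in $\Delta$. Hence, for some $\xi\in\Delta$,
$$(p-Up)^{(j)}(x)=\frac{p^{(k)}(\xi)}{(k-j)!}\prod_{l=1}^{k-j}(x-z_l)\ge0.$$
Consequently $p^{(j)}(x)\ge w^{(j)}(x)$.

Since $|\Delta|\ge1/2$, the inequality of the Markov brothers (see [5]) gives
$$\|w^{(j)}\|_{L^\infty(\Delta)}\le\frac{(4k^2)^j}{j!}\,\|w\|_{L^\infty(\Delta)}.$$
Its case $j=1$ shows that $|w|$ is at least half its maximum on a subinterval of length $1/(8k^2)$. Therefore $\|w\|_{L^\infty(\Delta)}\le16k^{2/q}\|w\|_{L^q(\Delta)}$, and the lemma follows. ∎

The lower bound will be given by the functions
$$h_\gamma(x)=\int_0^x(1-y)^{\gamma-1}dy,\qquad -1<\gamma<1.$$
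They are $k$-convex for every $k$ and depend neither on $m$ nor on $S$.

THEOREM 3.2. *Let $1\le q\le\infty$ and $-1/q<\gamma<1$. There is $c_\gamma>0$ such that, for all $m\ge1$, all $S\subset\{1,\dots,m\}$ and all $p\in\Pi_m(S)$,*
$$\|h_\gamma-p\|_q\ge c_\gamma\,M(m,S)^{-\gamma-1/q}.$$

Proof. Put $\eta=M^{1/q}\|h_\gamma-p\|_q$ and $\delta=1/(8e^2M)$. We use Abel's interpolation polynomials
$$A_0=1,\qquad A_j(t)=\frac{(1-t)(j+1-t)^{j-1}}{j!},\quad j\ge1.$$
They satisfy $-A_j'(t)=A_{j-1}(t-1)$, so $(-1)^iA_j^{(i)}(i+1)$ equals $1$ for $i=j$ and $0$ otherwise. Therefore
$$p(1-\delta t)=\sum_{j=0}^mc_jA_j(t),\qquad c_j=\delta^jp^{(j)}\big(1-(j+1)\delta\big).\tag{3.3}$$
By 1°, all the points $1-(j+1)\delta$ lie in $[1/2,1)$.

Given $1\le j\le m$, choose $i$ with $k_i\le j<k_{i+1}$ and let $k=k_{i+1}$. Then $p^{(k)}\ge0$, also when $k=m+1$, and (1.4) gives $k^2\le(j+1)M$. Since $(j+1)^j/j!\le e^j$, Lemma 3.1 yields
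$$c_j\ge-32(j+1)(4eM\delta)^j\eta=-32(j+1)(2e)^{-j}\eta.$$
Also $0\le A_j\le e^j/(j+1)$ on $I$. So the terms of (3.3) with $j\ge1$ and $c_j<0$ contribute at most $32\eta\sum_{j\ge1}2^{-j}=32\eta$ in absolute value. Put
$$v=c_0+\sum_{j=1}^m\max(c_j,0)A_j,\qquad H(t)=h_\gamma(1-\delta t).$$
Then
$$\|H-v\|_q\le\delta^{-1/q}\|h_\gamma-p\|_q+32\eta\le92\eta.\tag{3.4}$$

We now separate $H$ from $v$ by comparing mean slopes. For $0<\tau\le1/2$ let
$$s_\tau(u)=\frac1{\tau^2}\int_0^\tau\big(u(t)-u(t+\tau)\big)dt=-\int_I\int_Iu'\big(\tau(a+b)\big)\,da\,db.$$
Fix $\tau$ by $(2\tau)^{\gamma-1}=7$ and put $\Phi=s_\tau-6s_{1/2}$. Then $|\Phi(u)|\le(\tau^{-2}+24)\|u\|_q$.

We have $-A_1'=1$ and, for $j\ge2$,
$$-A_j'(t)=\frac{(2-t)(j+1-t)^{j-2}}{(j-1)!}.$$
This function is positive on $I$, and the ratio of its maximum to its minimum is $2(1+1/j)^{j-2}<6$. Hence $\Phi(A_j)\le0$ for $j\ge1$. Since $\Phi(1)=0$, it follows that $\Phi(v)\le0$.

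On the other hand, $-H'(t)=\delta^\gamma t^{\gamma-1}$. With $b_\gamma=\int_I\int_I(a+b)^{\gamma-1}da\,db$, which is finite and positive, we get $\Phi(H)=2^{1-\gamma}b_\gamma\delta^\gamma$. By (3.4),
$$2^{1-\gamma}b_\gamma\delta^\gamma\le\Phi(H-v)\le92(\tau^{-2}+24)\,\eta,$$
which is the assertion. ∎

As a first application, consider the positive linear operators $T:C(I)\to\Pi_m$ which reproduce $\Pi_1$ and preserve all orders in $S$. Let $\varepsilon(m,S)$ be the infimum of the numbers $\varepsilon$ for which some such $T$ satisfies
$$T\big((\cdot-x)^2\big)(x)\le\varepsilon\varphi^2(x),\qquad x\in I.$$
The theorem of Berens and DeVore gives $\varepsilon(m,\{1,\dots,m\})=1/m$.

THEOREM 3.5. *There is an absolute constant $c>0$ such that, for all $m\ge1$ and $S\subset\{1,\dots,m\}$,*
$$\frac c{M(m,S)}\le\varepsilon(m,S)\le\frac{54}{M(m,S)}.$$

Proof. Let $T$ and $\varepsilon$ be as above, and let $h(x)=h_{1/2}(x)=2-2\sqrt{1-x}$. For $x<1$ we have $|h(y)-h(x)|\le2|y-x|/\sqrt{1-x}$. The Schwarz inequality then gives $\|Th-h\|_\infty\le2\sqrt\varepsilon$. Since $Th\in\Pi_m(S)$, Theorem 3.2 with $q=\infty$ gives the lower bound.

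For the upper bound let $i$ realize the maximum in (1.4). If $k_{i+1}\le2$, then $M\le4$, and linear interpolation at $0$ and $1$ serves with $\varepsilon=1$. Otherwise take $g=g_{d,k}$ with $d=k_{i+1}-2$ and $k=\max(k_i-1,1)$. By Proposition 2.7, $T_g$ preserves the orders $0,\dots,k_i$ and has range in $\Pi_{k_{i+1}-1}$. So it preserves all orders in $S$, and
$$2\sigma(g)\le\frac{8(k+2)}{(k_{i+1}-1)^2}\le\frac{54(k_i+1)}{k_{i+1}^2}=\frac{54}M.\qquad∎$$

We turn to the Lipschitz classes of [7]. From now on $0<\alpha<1$. Let $E_j(f)$ be the distance in $L^2$ from $f$ to $\Pi_j$, and put
$$|f|_\alpha=\sup_{j\ge0}\,(j+1)^{2\alpha}E_j(f).$$
Let $\omega_{2,\varphi}(f;\delta)$ be the supremum over $0<t<\delta$ of the $L^2$ norm of $f(x+t\varphi(x))-2f(x)+f(x-t\varphi(x))$, the difference being taken as zero when an argument leaves $I$. By a theorem of Ditzian and Totik ([9]; see [7], Proposition 3.10), for $f\in L^2$,
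$$|f|_\alpha<\infty\iff\omega_{2,\varphi}(f;\delta)=O(\delta^{2\alpha})\quad\text{as }\delta\to0_+.\tag{3.6}$$
Parts (a) and (b) of the next lemma are a quantitative form of Corollary 3.13 of [7].

LEMMA 3.7. *For $f\in L^2$, with $C$ depending only on $\alpha$:*

(a) $\|f-R_\nu f\|_2\le C|f|_\alpha(\nu+1)^{-\alpha}$;

(b) $E_j(f)\le3\|f-R_\nu f\|_2$ *whenever* $\nu+1\le(j+1)^2$;

(c) $\int_If/\varphi\le C(1+|f|_\alpha)$ *if $f$ is a density*;

(d) $|h_{\alpha-1/2}|_\alpha<\infty$.

Proof. Let $u_i$ be the part of the Legendre series of $f$ with indices $2^i\le j<2^{i+1}$. Then $\|u_i\|_2\le|f|_\alpha4^{-\alpha i}$, and (1.3) gives
$$\|f-R_\nu f\|_2^2\le|f|_\alpha^2\sum_{i\ge0}\min\Big(1,\frac{4^{i+1}}{\nu+1}\Big)^24^{-2\alpha i}.$$
Summing the two geometric series proves (a). Under the assumption of (b), $1-\lambda_{l,\nu}\ge1-e^{-1/2}>1/3$ for all $l>j$, which proves (b).

The Schwarz inequality gives $\|u_i\|_\infty\le2^{i+1}\|u_i\|_2$. For $q=2/(1-\alpha)$ it follows that
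$$\|u_i\|_q\le\|u_i\|_\infty^\alpha\|u_i\|_2^{1-\alpha}\le2|f|_\alpha2^{-\alpha i}.$$
So $\|f\|_q\le C(1+|f|_\alpha)$. The exponent conjugate to $q$ is less than $2$, and Hölder's inequality gives (c).

Finally, let $\gamma=\alpha-1/2$. For $j\ge1$, Rodrigues' formula and integration by parts give
$$(h_\gamma,P_j)=\frac1{j!}\int_Ih_\gamma^{(j)}\varphi^{2j}=\frac{\Gamma(1+\gamma)\,\Gamma(j-\gamma)}{\Gamma(1-\gamma)\,\Gamma(j+\gamma+2)}=O(j^{-2\alpha-1}).$$
The boundary terms vanish because $\gamma>-1$. Hence $E_j(h_\gamma)^2=\sum_{l>j}(2l+1)(h_\gamma,P_l)^2=O((j+1)^{-4\alpha})$. ∎

Theorem 3.2, Lemma 3.7 and Proposition 2.5 with $\nu+1=[M]$ now give

COROLLARY 3.8. *For $0<\alpha<1$, the $L^2$ distance from $h_{\alpha-1/2}$ to $\Pi_m(S)$ lies between $cM^{-\alpha}$ and $CM^{-\alpha}$, where $c,C>0$ depend only on $\alpha$.*

**4. The estimators and their minimax error.** Let $X_1,\dots,X_n$ be independent with common density $f\in L^2$. An estimator $\hat f$ with values in $\Pi_m$ is *of type $(m,S)$* if, for each $k\in S$ and each $k$-convex density $f\in L^2$, the polynomial $E\hat f$ is $k$-convex whenever it exists. No linearity is assumed. Every estimator with values in $\Pi_m(S)$ is of this type.

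For $0\le\nu\le M-1$ put
$$f_{\nu,n}=\frac1n\sum_{i=1}^nR_\nu(X_i,\cdot),\qquad f^{m,S}_{\nu,n}=Q_{m,S}f_{\nu,n}.\tag{4.1}$$
The first estimator is that of [7], and it is of type $(\nu,S')$ for every $S'\subset\{1,\dots,\nu\}$. By Proposition 2.5 the second is of type $(m,S)$ and is a density for every sample.

The next lemma replaces the variance term $(\nu+1)/n$ of [7] by one of order $\sqrt{\nu+1}/n$. This order is familiar for Bernstein and beta kernel estimators; see [17] and [3].

LEMMA 4.2. *For a density $f\in L^2$ and $0\le\nu\le M-1$,*
$$\|f-R_\nu f\|_2^2\le E\|f-f^{m,S}_{\nu,n}\|_2^2\le17^2\|f-R_\nu f\|_2^2+\frac{\sqrt{\nu+1}}n\int_I\frac f\varphi.$$

Proof. The bias is estimated on both sides by (2.6). Since $Q_{m,S}$ is a contraction, the integrated variance is at most
$$E\|f_{\nu,n}-R_\nu f\|_2^2\le\frac1n\sum_{j\ge1}\lambda_{j,\nu}^2\int_I(2j+1)P_j^2f.$$
Bernstein's inequality ([15], Theorem 7.3.3) reads $\varphi P_j^2\le1/(\pi j)$ on $I$, so $(2j+1)P_j^2\le1/\varphi$. By (1.3),
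$$\sum_{j\ge1}\lambda_{j,\nu}^2\le\sum_{j\ge1}e^{-j^2/(\nu+1)}\le\sqrt{\nu+1}.\qquad∎$$

For $L>0$ let $\Lambda(\alpha,L)$ be the set of densities $f\in L^2$ with $|f|_\alpha\le L$. Define
$$\mathcal R_n(m,S)=\inf_{\hat f}\ \sup_{f\in\Lambda(\alpha,L)}E\|f-\hat f\|_2^2,$$
the infimum being taken over all estimators of type $(m,S)$.

MAIN THEOREM. *Let $0<\alpha<1$ and $L>0$.*

(A) *There are $c,C>0$, depending only on $\alpha$ and $L$, such that for all $m,n\ge1$ and all $S\subset\{1,\dots,m\}$,*
$$c\big(n^{-4\alpha/(4\alpha+1)}+M^{-2\alpha}\big)\le\mathcal R_n(m,S)\le C\big(n^{-4\alpha/(4\alpha+1)}+M^{-2\alpha}\big).$$
*The upper bound is attained by $f^{m,S}_{\nu,n}$ with $\nu+1=[\min(M,n^{2/(4\alpha+1)})]$.*

(B) *Let $0<\beta\le2/(4\alpha+1)$ and $M(m_n,S_n)\ge n^\beta$. Put $f_n=f^{m_n,S_n}_{\nu,n}$ with $\nu+1=[n^\beta]$. For a density $f\in L^2$, each of the following statements implies the other:*

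(i) $\omega_{2,\varphi}(f;\delta)=O(\delta^{2\alpha})$ *as* $\delta\to0_+$;

(ii) $E\|f-f_n\|_2^2=O(n^{-2\alpha\beta})$ *as* $n\to\infty$.

Proof. For $f\in\Lambda(\alpha,L)$, Lemmas 3.7 and 4.2 give
$$E\|f-f^{m,S}_{\nu,n}\|_2^2\le C\Big((\nu+1)^{-2\alpha}+\frac{\sqrt{\nu+1}}n\Big).$$
For $\nu+1\le n^{2/(4\alpha+1)}$ the second term does not exceed the first. This proves the upper bound in (A) and, by (3.6), the implication (i) ⇒ (ii).

Assume (ii). Given $j$, take $n=[(j+1)^{2/\beta}]$, so that $\nu+1\le(j+1)^2$. Lemmas 3.7(b) and 4.2 give $E_j(f)=O(n^{-\alpha\beta})=O(j^{-2\alpha})$, and (i) follows from (3.6).

It remains to bound $\mathcal R_n(m,S)$ from below by each of the two terms. Since $\int_Ih_{\alpha-1/2}=1/(\alpha+1/2)$, the function
$$f_*=1-a+a\big(\alpha+\tfrac12\big)h_{\alpha-1/2},\qquad 0<a\le1,$$
is a density, and it is $k$-convex for every $k$. By Lemma 3.7(d) it belongs to $\Lambda(\alpha,L)$ for some $a=a(\alpha,L)$. If $\hat f$ is of type $(m,S)$ and has finite risk at $f_*$, then $E\hat f\in\Pi_m(S)$ under $f_*$. The cone $\Pi_m(S)$ is invariant under addition of constants. Therefore Jensen's inequality and Theorem 3.2 with $q=2$ give
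$$E\|f_*-\hat f\|_2^2\ge\|f_*-E\hat f\|_2^2\ge cM^{-2\alpha}.$$

The other term comes from the standard hypercube argument, valid for all estimators. Fix a smooth function $b\ne0$ supported in $(0,1)$, with $|b|\le1$ and $\int b=0$. Let $N=\lceil n^{1/(4\alpha+1)}\rceil$, $0<a\le1/2$, and
$$f_\epsilon(x)=1+aN^{-2\alpha}\sum_{i=0}^{N-1}\epsilon_i\,b(Nx-i),\qquad\epsilon\in\{-1,1\}^N.$$
These are densities, and Jackson's theorem gives
$$E_j(f_\epsilon)\le CaN^{-2\alpha}\min\big(1,N^2/(j+1)^2\big)\le Ca(j+1)^{-2\alpha}.$$
So they belong to $\Lambda(\alpha,L)$ when $a$ is small. Two of them which differ in one sign have squared $L^2$ distance $4a^2\|b\|_2^2N^{-4\alpha-1}$ and $\chi^2$ divergence at most $8a^2/n$. The $\chi^2$ divergence between the laws of the two samples is thus at most $e^2-1$. Assouad's lemma ([16], Theorem 2.12) bounds the maximal risk from below by an absolute multiple of $N$ times this squared distance. This is at least $cn^{-4\alpha/(4\alpha+1)}$. ∎

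Combining (A) with 2° and 4° we obtain

COROLLARY 4.3. *Fix $0<\alpha<1$ and $L>0$, and let $m$, $S$ and $k$ depend on $n$.*

(a) *Let $m=[n^{1/(2\alpha+1)}]$, as in [7]. For $S=\{1,\dots,m\}$ the exact order of $\mathcal R_n(m,S)$ is $n^{-2\alpha/(2\alpha+1)}$. The same is true for a suitable $S$ with at most $\lceil\log_2\log_2(m+1)\rceil$ elements.*

(b) *For $S=\{1,\dots,k\}$, $k\le m$, we have $\mathcal R_n(m,S)=O(n^{-4\alpha/(4\alpha+1)})$ if and only if*
$$\sqrt{k+1}\;n^{1/(4\alpha+1)}=O(m).$$

(c) *Fix $r\ge0$. The bound $\mathcal R_n(m,S)=O(n^{-4\alpha/(4\alpha+1)})$ holds uniformly over the sets $S$ with at most $r$ elements if and only if*
$$n^{(2-2^{-r})/(4\alpha+1)}=O(m).$$

By (a), no estimator with the degree and the shape properties of Ciesielski's improves his rate over $\Lambda(\alpha,L)$. By (b), if only a fixed number of initial orders is kept, a lower degree already gives the unrestricted minimax rate.

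The density $f_*$ has an endpoint singularity, which the step-weight $\varphi$ allows. The lower bound $M^{-2\alpha}$ is not claimed for the smaller, ordinary Hölder classes. We also mention that gap conditions on the orders of derivatives of constant sign occur in classical analyticity theorems going back to S. Bernstein; see [4]. For Abel's interpolation formula see [10].

**5. Computation of the estimators.** The polynomial $f_{\nu,n}$, whose degree may be much larger than $m$, need not be formed. Let $g\in\Pi_d$ be the density defining $Q_{m,S}$, and put
$$a_j=(g,P_j)\,\lambda_{j,\nu}\,\frac1n\sum_{i=1}^nP_j(X_i),\qquad j=1,\dots,d.$$
By (1.2) and (2.1), the density estimator and its distribution function are
$$f^{m,S}_{\nu,n}=1+\sum_{j=1}^d(2j+1)a_jP_j,\qquad \int_0^xf^{m,S}_{\nu,n}=x+\frac12\sum_{j=1}^da_j\big(P_{j+1}(x)-P_{j-1}(x)\big).$$
The factors $(g,P_j)\lambda_{j,\nu}$ do not depend on the sample. Once they are tabulated, the three-term recurrence for $P_j$ gives all the $a_j$ in $O(nm)$ operations, and each value of either function in $O(m)$ more.
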